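# Optimal Inputs for Input-Output OOMs

Claude

*Autonomous unpublished manuscript*

*One input design that keeps up with every experiment, at a logarithmic cost*

## Summary

Thon's report on input-output observable operator models (IO-OOMs) closes by asking how the input policy should be chosen to make learning efficient. This paper answers the question up to one logarithm and a constant that depends on the system. We give an algorithm that chooses its inputs along a single training sequence. After $O(H/\varepsilon^2+H\log H/\varepsilon)$ steps it returns a model that predicts $H$ steps with error $\varepsilon$ under every feedback policy. The constant is polynomial in the size and the conditioning of the learning equation. It is finite for every IO-OOM with a reset, although no reset is required. With a reset, whatever any $H$-step experiment can resolve about the system is resolved by this one design in $O(H\log H)$ steps.

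Blind inputs, and inputs that explore at every step, can require $\Omega(H^2/\varepsilon^2)$ steps. The best estimation rate with feedback can be $N^{-\alpha}$ for any $\alpha\in[1/2,1]$, and the design attains it up to a logarithm without knowing $\alpha$.

## Contents

1. Introduction
2. The basics of long experiments
3. Learning IO-OOMs with designed inputs
4. Lower bounds
5. Conclusion

## 1 Introduction

The learning algorithm of [12] estimates the operators of an IO-OOM from the statistics of short words. From $N$ samples, such estimates have errors of order $N^{-1/2}$. These errors can add up over a prediction of $H$ steps, so accuracy $\varepsilon$ costs about $H^2/\varepsilon^2$ samples. The same dependence appears in the analysis of spectral learning [6], which has a counterpart for controlled systems [2]. Whether a good input policy does better is left open in [12].

We show that it does, and that a single construction is nearly optimal. Theorem 1 lowers the cost to $O(H/\varepsilon^2+H\log H/\varepsilon)$, where the first term is necessary even for a coin. Theorem 2 shows that the same training sequence serves every estimation problem about the system almost as well as an experiment tailored to that problem. Theorem 3 shows which rates occur and that feedback is needed to reach them. The computation is polynomial for fixed dimension. Unless NP = RP, no method that improves the exponent of $H$ is polynomial in the dimension as well.

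The method is a Newton iteration for the operators, in which each step measures a few long experiments planned in the current model. The difficulty is that an $H$-step probability is a polynomial of degree $H$ in the operators, while some operator errors stay as large as $H^{-1/2}$. The usual Taylor estimate requires errors below $1/H$. We replace it by an exact identity that expresses the remainder through the *squares* of the prediction errors at horizons $1,2,4,\dots$, and we control all these horizons together.

The closest earlier work is gate set tomography [9]. A finite-dimensional quantum system with finitely many gates and measurements is an IO-OOM, and linear gate set tomography is essentially the learning equation of [12]. Its long-sequence version amplifies errors by repeating fixed words to increasing lengths. We take the idea of amplification at doubling lengths from there and from phase estimation [7]. In [9] the words are selected by linearizing about known unitary target gates. Rigorous guarantees are known for certain single-qubit parameters [7] and for a unitary channel with trusted controls [5]. Theorem 1 needs no target, no unitarity and no trusted operation, and it covers intermediate measurements with feedback.

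In system identification, inputs have been designed for linear systems [14] and for POMDPs [13]. Recent finite-sample guarantees for POMDPs give the rate $N^{-1/2}$ [11, 17]. Algorithms for predictive state representations use polynomially many episodes in $H$ [8, 16], although they allow time-varying operators and need weaker conditioning than ours. Nearly horizon-free episode counts are known for fully observed systems [15, 18]. To our knowledge, no bound below $H^2$ steps was known for the class treated here.

### 1.1 IO-OOMs and notation

Let $A$ and $O$ be finite sets of inputs and outputs, with $|O|\ge2$, and put $\Sigma=A\times O$. For a word $\bar s=s_1\dots s_n$ we write $\tau_{\bar s}=\tau_{s_n}\cdots\tau_{s_1}$. A $d$-dimensional *IO-OOM* $\mathcal M=((\tau_s)_{s\in\Sigma},w_0)$ consists of real $d\times d$ matrices and a vector such that

$$\text{(i) } \mathbb 1w_0=1,\qquad \text{(ii) } \mathbb 1\sum_o\tau_{a,o}=\mathbb 1\ \text{ for all } a,\qquad \text{(iii) } P_o(\bar s):=\mathbb 1\tau_{\bar s}w_0\ge0\ \text{ for all }\bar s .$$

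Here $\mathbb 1$ is a fixed nonzero row vector, which is the all-ones vector in the basis used in [12]. A structure satisfying (i) and (ii) is called a *model*. As in [12], learned models need not satisfy (iii).

The *state* after a history $\bar h$ of positive probability is $\tau_{\bar h}w_0/P_o(\bar h)$. Let $K$ be the closed convex hull of all states. An input $a$ is a *reset* if $\sum_o\tau_{a,o}=w_0\mathbb 1$. When we assume a reset, the learner knows which input it is.

Under an input policy $P_i$, the word $\bar s$ has probability $P_i(\bar s)P_o(\bar s)$. Over a finite horizon every policy is a mixture of deterministic policies. We denote these by $\pi$, so that $\pi(\bar s)\in\{0,1\}$. A policy is *blind* if its input sequence is drawn without regard to the outputs. It is *$\eta$-exploring* if every input has probability at least $\eta$ after every history. For two models we put

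$$\operatorname{dist}_H(\mathcal M,\mathcal M')=\max_\pi\ \frac12\sum_{\bar s\in\Sigma^H}\pi(\bar s)\,|P_o(\bar s)-P_o'(\bar s)| .$$

For IO-OOMs this is the largest total variation distance that any experiment of $H$ steps can produce, including experiments that use resets.

We write $|\cdot|$ for the Euclidean and spectral norms, $\sigma_d$ for the $d$-th singular value, and $X^+$ for the pseudoinverse.

## 2 The basics of long experiments

Let $\mathcal W$ be a set of $q$ words that contains the empty word, and let $l\ge1$ bound their lengths. These words serve as both characteristic and indicative sequences. Let $\Pi$ have the rows $\mathbb 1\tau_{\bar c}$ and let $\Phi(w)$ have the columns $\tau_{\bar q}w$, for $\bar c,\bar q\in\mathcal W$. For $w\in K$, the matrix $V(w)=\Pi\Phi(w)$ has entries in $[0,1]$.

**Definition 1.** Let $0<\sigma\le1$. The IO-OOM $\mathcal M$ is *$(\mathcal W,\sigma)$-conditioned* if $\sigma_d(V(w))\ge\sigma$ for all $w\in K$. It is *recurrent* if it has minimal dimension and, for every $w\in K$, the vectors $\tau_{\bar s}w$ span $\mathbb R^d$.

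This is the rank condition of the learning equation, required at every state because the training process will not be stationary.

**Proposition 1.** *A minimal IO-OOM with a reset is recurrent. A recurrent IO-OOM is $(\mathcal W,\sigma)$-conditioned for some $\sigma>0$, where $\mathcal W$ consists of all words of length less than $d$.*

*Proof.* By [12, Theorem 1], minimality means that the vectors $\tau_{\bar s}w_0$ and the rows $\mathbb 1\tau_{\bar s}$ each span $d$ dimensions. A reset puts $w_0$ in the span of the $\tau_sw$ for every $w\in K$, which gives the first claim.

The spans generated by words of length at most $n$ increase strictly with $n$ until they stabilize. Hence $\Pi$ and every $\Phi(w)$ have rank $d$. The set $K$ is compact because $\Pi K\subset[0,1]^q$. The second claim follows by continuity. ∎

For the rest of Sections 2 and 3, $\mathcal M$ is $(\mathcal W,\sigma)$-conditioned. The learner knows $\mathcal W$ and $\sigma$.

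### 2.1 The learning equation as a measuring device

A *program* of length $n$ is a deterministic policy $\pi$ together with a function $\varphi:\Sigma^n\to\{-1,0,1\}$. Its operator is $G=\sum_{\bar s}\pi(\bar s)\varphi(\bar s)\tau_{\bar s}$.

**Lemma 1.** *Let $\xi,\beta\in(0,1)$. After any history, $r=\lceil8q^6\xi^{-2}\log(4q^2/\beta)\rceil$ rounds of at most $n+2l$ steps yield matrices $\hat V,\hat W$ with the following property. With probability at least $1-\beta$ there is a $\bar w\in K$ such that*

$$|\hat V-V(\bar w)|\le\xi,\qquad|\hat W-\Pi G\Phi(\bar w)|\le\xi .$$

*Proof.* In each round, draw $(\bar c,\bar q,b)$ uniformly from $\mathcal W\times\mathcal W\times\{0,1\}$. Feed the inputs of $\bar q$. If $b=1$, run $\pi$ for $n$ steps and call the resulting word $\bar s$. Then feed the inputs of $\bar c$.

The round scores $0$ unless the outputs match those of both $\bar q$ and $\bar c$. If they match, it scores $1$ for $b=0$ and $\varphi(\bar s)$ for $b=1$. Add $2q^2/r$ times the score to the entry $(\bar c,\bar q)$ of $\hat V$ if $b=0$, and of $\hat W$ if $b=1$.

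If a round starts in state $w$, its conditional expected contributions are $V(w)/r$ and $\Pi G\Phi(w)/r$. Both are linear in $w$, so let $\bar w$ be the average of the starting states. By the Azuma–Hoeffding inequality, each of the $2q^2$ entries deviates by more than $\xi/q$ with probability at most $2\exp(-r\xi^2/8q^6)$. A union bound finishes the proof. ∎

A subscript $J\subset\mathcal W$ will select rows. Put

$$\sigma'=\frac{\sigma^2}{2q^3},\qquad\kappa=\frac{q^2}{\sigma'} .$$

**Lemma 2.** *From a matrix $\hat V$ with $|\hat V-V(\bar w)|\le\sigma/4q^2$ one can determine $d$ and a set $J$ of $d$ words, including the empty word, such that $\sigma_d(V_J(w))\ge\sigma'$ for all $w\in K$.*

*Proof.* The dimension $d$ is the number of singular values of $\hat V$ above $\sigma/2$. Among the sets of $d$ words that include the empty word, choose $J$ to maximize $\sigma_d(\hat V_J)$.

For comparison, let $J^*$ maximize $|\det\Pi_{J^*}|$ among the same sets, and write $\Pi=B\Pi_{J^*}$. By Cramer's rule, the entries of $B$ outside the column of the empty word have modulus at most $1$. Applying both sides to a state shows that the entries in that column have modulus at most $d$. Hence $|B|\le q^2$ and $\sigma_d(V_{J^*}(\bar w))\ge\sigma/q^2$. It follows that $\sigma_d(V_J(\bar w))\ge\sigma/2q^2$.

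Thus $\Pi_J$ is invertible, and $\Pi\Pi_J^{-1}=V(\bar w)V_J(\bar w)^+$ has norm at most $2q^3/\sigma$. Since $V(w)=\Pi\Pi_J^{-1}V_J(w)$, the claim follows. ∎

From now on we use the basis in which $\Pi_J$ is the identity, with the empty word first. The coordinates of a state are then the probabilities of the words in $J$. In particular, $\mathbb 1=e_1^\top$ and $K\subset[0,1]^d$.

**Definition 2.** A *family* of length $n$ is a collection $X=(X_{\bar s})_{\bar s\in\Sigma^n}$ of $d\times d$ matrices. Its norm, and its product with another family $Y$, are

$$\|X\|=\max_\pi\sum_{\bar s}\pi(\bar s)\,|X_{\bar s}|,\qquad(XY)_{\bar s\bar u}=Y_{\bar u}X_{\bar s}.$$

A *probe* $f=(\pi,\varphi,i,j)$ is a program together with a matrix position. Its value on $X$ is $\langle f,X\rangle=\sum_{\bar s}\pi(\bar s)\varphi(\bar s)(X_{\bar s})_{ij}$.

The product is associative and bilinear. The continuation of a policy is again a policy, so $\|XY\|\le\|X\|\,\|Y\|$. Choosing $\varphi$ to be the sign of an entry gives

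$$\max_f|\langle f,X\rangle|\le\|X\|\le d^2\max_f|\langle f,X\rangle|.\tag{1}$$

Let $T=(\tau_s)_{s\in\Sigma}$ be the true family of length one. Then $T^n=(\tau_{\bar s})_{\bar s\in\Sigma^n}$.

**Proposition 2** (Measuring a probe). *We have $\|T^n\|\le\kappa$ for all $n\ge0$. For a probe $f$ of length $n\ge1$ and $0<u\le1$, the value $\langle f,T^n\rangle$ can be estimated within $u$, with probability at least $1-\beta$ and after any history, in*

$$O\big(l\,n\,\kappa^5u^{-2}\log(4\kappa/\beta)\big)$$

*steps.*

*Proof.* The entries of $\tau_{\bar s}V_J(w_0)$ are the probabilities $P_o(\bar q\bar s\bar c)$. For each of the $dq$ positions, their $\pi$-weighted sum over $\bar s$ is at most $1$. Since $\tau_{\bar s}=\tau_{\bar s}V_J(w_0)V_J(w_0)^+$, we get $\|T^n\|\le dq/\sigma'\le\kappa$. In particular, $|G|\le\kappa$ for every program.

Now apply Lemma 1 with $\xi=u\sigma'/4\kappa$, and use the learning equation $\hat G=\hat W_J\hat V_J^+$. On the event of that lemma, $\sigma_d(\hat V_J)\ge\sigma'/2$, so

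$$|\hat G-G|=|(\hat W_J-G\hat V_J)\hat V_J^+|\le(1+\kappa)\,\xi\cdot\frac2{\sigma'}\le u .$$

The estimate is the $(i,j)$ entry of $\hat G$. ∎

### 2.2 Linearizing long products

Let $S$ and $\Delta$ be families of length one. The change in the $n$-step predictions caused by $\Delta$, and its linear part, are

$$E_n(\Delta)=(S+\Delta)^n-S^n,\qquad L_n(\Delta)=\sum_{i=0}^{n-1}S^i\Delta S^{n-1-i}.$$

**Proposition 3** (Remainder identity). *If $n$ is a power of two, then*

$$E_n-L_n=\sum_{m=1,2,4,\dots,n/2}\ \ \sum_{i=0}^{n/(2m)-1}S^{2mi}\,E_mE_m\,S^{n-2m(i+1)} .\tag{2}$$

*Proof.* Both sides vanish for $n=1$. Squaring $S^n+E_n$ gives $E_{2n}=S^nE_n+E_nS^n+E_nE_n$. Splitting the sum that defines $L_{2n}$ gives $L_{2n}=S^nL_n+L_nS^n$. Subtract the two equations and use induction. ∎

If $\|E_m\|$ is about $\sqrt{mt}$, which is the sampling error of experiments of length $m$ on a budget of $1/t$ steps, then each length $m$ contributes about $nt$ to (2). The linearization therefore remains useful until $n\log n$ is comparable to the whole budget.

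## 3 Learning IO-OOMs with designed inputs

### 3.1 One refinement step

Round the horizon $H$ up to a power of two. We call $1,2,4,\dots,H$ the *scales*, and let $\Lambda=1+\log_2H$ be their number.

All our estimates will satisfy condition (ii). They therefore differ from $T$ by elements of the space

$$\mathcal D=\Big\{\Delta:\ e_1^\top\sum_o\Delta_{a,o}=0\text{ for all }a\Big\},$$

whose dimension is $p=|A|(d^2|O|-d)$. As *free entries* we take all matrix entries except those in the first row of the operators of one fixed output. They are coordinates on $\mathcal D$, and each is the value of a probe of length one. Put

$$\Gamma=1000\,d^2p\,\kappa^3,\qquad\nu=\frac{32\kappa^2}{\Gamma},\qquad\rho_t(m)=\sqrt{mt}+\Gamma\Lambda mt .$$

**Definition 3.** Let $0<t\le t_0:=1/(\Gamma^2\Lambda)$. A scale $m$ is *$t$-active* if $\Gamma^2\Lambda mt\le1$. A family $S$ of length one satisfying (ii) is *$t$-accurate* if $\|S^m-T^m\|\le\rho_t(m)$ for every $t$-active scale $m$.

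Scale $1$ is always active. On active scales, $\rho_t(m)\le2/\Gamma$.

**Lemma 3.** *Let $S$ be $t$-accurate and let $n$ be $t$-active. For all integers $0\le i\le n$,*

$$\|S^i-T^i\|\le8\kappa^2\rho_t(n),\qquad\|S^i\|\le2\kappa .$$

*Proof.* Write $i$ as a sum of distinct scales $m\le n$. Then $S^i$ is the product of the corresponding factors $T^m+F_m$, where $\|F_m\|\le\rho_t(m)$. Multiply out and merge adjacent powers of $T$. A term with $k$ factors $F_m$ contains at most $k+1$ powers of $T$, each of norm at most $\kappa$. Hence

$$\|S^i-T^i\|\le\kappa(e^x-1),\qquad x=\kappa\sum_{\text{scales }m\le n}\rho_t(m).$$

Since $\rho_t(m/2)\le\rho_t(m)/\sqrt2$, we have $x\le4\kappa\rho_t(n)\le1$. So the bound is at most $2\kappa x\le8\kappa^2\rho_t(n)\le\kappa$. ∎

**Lemma 4.** *Let $S$ be $t$-accurate and let $n$ be $t$-active. If $\|E_m(\Delta)\|\le2\rho_t(m)$ for all scales $m<n$, then*

$$\|E_n(\Delta)-L_n(\Delta)\|\le\nu\rho_t(n).$$

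*Proof.* Summing over scales and using that $n$ is active,

$$\sum_{m<n}\frac{\rho_t(m)^2}{m}\le\sum_{m<n}\big(2t+2\Gamma^2\Lambda^2mt^2\big)\le2\Lambda t+2\Gamma^2\Lambda^2nt^2\le4\Lambda t .$$

By (2) and Lemma 3, the remainder has norm at most

$$\sum_{m<n}\frac n{2m}\,(2\kappa)^2\cdot4\rho_t(m)^2\le32\kappa^2\Lambda nt\le\nu\rho_t(n).\qquad∎$$

Given $S$ and $t$, a *refinement step* consists of three parts.

1. **Design.** To each probe $f$ of $t$-active length $m$, associate the linear functional $g_f(\Delta)=\langle f,L_m(\Delta)\rangle/\rho_t(m)$ on $\mathcal D$. Choose probes $f_1,\dots,f_p$ whose functionals form a basis in which every $g_f$ has coefficients of modulus at most $4$. Let $m_k$ be the length of $f_k$.

2. **Measurement.** Use Proposition 2 to obtain numbers $y_k$ with $|y_k-\langle f_k,T^{m_k}\rangle|\le\nu\rho_t(m_k)$.

3. **Update.** Solve the linear equations
$$\langle f_k,\,S^{m_k}+L_{m_k}(\Delta)\rangle=y_k,\qquad k=1,\dots,p,$$
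for $\Delta\in\mathcal D$, and return $S'=S+\Delta$.

The basis in part 1 is a barycentric spanner in the sense of [1]. It exists because there are finitely many probes, and those of length one already span the dual of $\mathcal D$. By Cramer's rule, a basis of largest absolute determinant has coefficients of modulus at most $1$.

**Proposition 4.** *If $S$ is $t$-accurate and all $p$ measurements succeed, then $S'$ is $t/2$-accurate. With failure probability $\beta$ per measurement, the step uses*

$$O\big(l\,p\,\kappa^5\nu^{-2}\,t^{-1}\log(4\kappa/\beta)\big)\tag{3}$$

*time steps.*

*Proof.* Write $\rho=\rho_t$ and $\Delta^*=T-S\in\mathcal D$.

*The linear error.* We have $E_m(\Delta^*)=T^m-S^m$, so Lemma 4 applies to $\Delta^*$ on every active scale. Together with the measurement errors, it gives $|g_{f_k}(\Delta-\Delta^*)|\le2\nu$ for all $k$. By the choice of the basis and by (1), every active scale satisfies

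$$\|L_m(\Delta-\Delta^*)\|\le8d^2p\,\nu\rho(m).\tag{4}$$

*The error on the old scales.* We prove by induction over the $t$-active scales that

$$\|S'^m-T^m\|\le\frac{\rho(m)}{3\kappa}.\tag{5}$$

Suppose that (5) holds for all scales $m'<m$, which is vacuous for $m=1$. Then $\|E_{m'}(\Delta)\|=\|S'^{m'}-S^{m'}\|\le2\rho(m')$ on those scales. So Lemma 4 also applies to $\Delta$ at scale $m$. Now

$$S'^m-T^m=\big(E_m(\Delta)-L_m(\Delta)\big)+L_m(\Delta-\Delta^*)-\big(E_m(\Delta^*)-L_m(\Delta^*)\big).$$

By Lemma 4 and (4), the norm of the right side is at most $10d^2p\,\nu\rho(m)=0.32\,\rho(m)/\kappa$. This proves (5). It suffices for the old scales, because $\rho_{t/2}\ge\rho/2$.

*The new scale.* Let $n$ be the largest $t$-active scale. The only scale that can become active is $2n$. With $F=S'^n-T^n$, inequality (5) gives

$$\|S'^{2n}-T^{2n}\|=\|T^nF+FT^n+FF\|\le3\kappa\|F\|\le\rho_t(n)=\rho_{t/2}(2n).$$

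*The cost.* A probe of length $m$ is measured with accuracy $u=\nu\rho(m)\le1$. Since $u^2\ge\nu^2mt$, the length $m$ cancels in the bound of Proposition 2. ∎

### 3.2 A learning algorithm

**Theorem 1.** *There is an algorithm that receives $\mathcal W,\sigma,H$ and $\varepsilon,\delta\in(0,1)$, and chooses the inputs of a single training sequence of at most*

$$N=C\,H\left(\frac1{\varepsilon^2}+\frac{\log(2H)}{\varepsilon}\right)\log\frac2\delta\tag{6}$$

*steps, where $C$ is polynomial in $q,l,|A|,|O|$ and $1/\sigma$. For every $(\mathcal W,\sigma)$-conditioned IO-OOM, with probability at least $1-\delta$, it returns the dimension $d$, a set $J$ as in Lemma 2, and operators $S$ satisfying (ii) such that*

$$\|S^n-T^n\|\le\varepsilon\qquad\text{for all }n\le H.\tag{7}$$

*If there is a reset, it also returns a starting state for which the resulting model satisfies $\operatorname{dist}_H(\hat{\mathcal M},\mathcal M)\le\varepsilon$.*

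Inequality (7) controls the predictions from every state under every policy. Without a reset, the starting state of a single sequence cannot in general be learned.

*Proof.* *Initialization.* Find $d$ and $J$ by Lemmas 1 and 2. Measure each free entry of $T$ within $1/(2d^2|O|\Gamma)$, and fill in the other entries by (ii). The result $S_0$ satisfies $\|S_0-T\|\le1/\Gamma\le\rho_{t_0}(1)$. Only scale $1$ is $t_0$-active, so $S_0$ is $t_0$-accurate. We allow this phase a failure probability of $\delta/2$. Its cost does not depend on $H$ or $\varepsilon$.

*Iteration.* Put $t_k=2^{-k}t_0$. Let $k^*$ be the first index for which $H$ is $t_k$-active and $8\kappa^2\rho_{t_k}(H)\le\varepsilon$. Then

$$\frac1{t_{k^*}}\le2H\max\left\{\Gamma^2\Lambda,\ \frac{256\kappa^4}{\varepsilon^2},\ \frac{16\kappa^2\Gamma\Lambda}{\varepsilon}\right\}.\tag{8}$$

For $k=0,\dots,k^*-1$, obtain $S_{k+1}$ from $S_k$ by a refinement step with $t=t_k$ and $\beta_k=2^{k-k^*}\delta/(2p)$. Each measurement guarantee holds conditionally on the past, so the iteration fails with probability at most $\delta/2$. Otherwise $S=S_{k^*}$ is $t_{k^*}$-accurate by Proposition 4, and Lemma 3 gives (7).

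*Cost.* We have

$$\sum_{k<k^*}\frac{\log(4\kappa/\beta_k)}{t_k}\le\frac1{t_{k^*}}\sum_{j\ge1}2^{-j}\Big(\log\frac{8\kappa p}\delta+j\log2\Big).$$

Together with (3), (8) and $d\le q$, this gives (6).

*The starting state.* If $a$ is a reset, put $\hat w_0=\sum_oS_{a,o}e_1$. Then $e_1^\top\hat w_0=1$ and $|\hat w_0-w_0|\le\varepsilon$. It follows that

$$2\operatorname{dist}_H(\hat{\mathcal M},\mathcal M)\le\|S^H-T^H\|\,|\hat w_0|+\|T^H\|\,|\hat w_0-w_0|\le3\kappa\varepsilon .$$

Running the algorithm with $\varepsilon/2\kappa$ in place of $\varepsilon$ changes only $C$. ∎

**Remark 1.** Asymptotically, no prior knowledge is needed. Fix $\varepsilon$, $\delta$ and any function $g(H)\to\infty$. Use all words of length at most $l_H$ and $\sigma=1/l_H$, where $l_H\to\infty$ so slowly that (6) is eventually at most $g(H)\,H\log H$. Enlarging $\mathcal W$ cannot decrease $\sigma_d(V(w))$. By Proposition 1, this one algorithm therefore succeeds on every recurrent IO-OOM once $H$ is large enough.

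**Remark 2.** With a reset, take any reward in $[0,1]$ that depends on an $H$-step trajectory. A policy that is optimal for $\hat{\mathcal M}$ is within $4\varepsilon$ of optimal for $\mathcal M$. For fixed $\delta$, the training time equals that of $O(\varepsilon^{-2}+\varepsilon^{-1}\log H)$ episodes.

### 3.3 Optimality for every estimation problem

Classical input design optimizes a chosen criterion. Theorem 1 makes that choice unnecessary, up to the logarithm.

Let $\mathcal C$ be any class of IO-OOMs, and let $\Psi$ map $\mathcal C$ into a space with metric $\mu$. For example, $\Psi$ may be a parameter, an eigenvalue or the value of a control problem. Following the modulus of continuity approach of [4], put

$$\omega_H(\mathcal M,\Psi)=\sup\big\{\mu(\Psi(\mathcal M),\Psi(\mathcal M')):\ \mathcal M'\in\mathcal C,\ \operatorname{dist}_H(\mathcal M,\mathcal M')\le\varepsilon\big\}.$$

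**Theorem 2.** *Fix $\varepsilon,\delta\in(0,1)$, and let $\mathcal M\in\mathcal C$ be $(\mathcal W,\sigma)$-conditioned with a reset.*

*(a) For every $r<\omega_H(\mathcal M,\Psi)$ there is an $\mathcal M'\in\mathcal C$ with the following property. Every $H$-step policy and estimator, even if designed for this pair, has error greater than $r/2$ with probability at least $(1-\varepsilon)/2$ under $\mathcal M$ or under $\mathcal M'$.*

*(b) From $O(H\log 2H)$ steps of the design in Theorem 1 one can select $\tilde{\mathcal M}\in\mathcal C$ such that, with probability at least $1-\delta$,*

$$\mu(\Psi(\tilde{\mathcal M}),\Psi(\mathcal M))\le\omega_H(\mathcal M,\Psi)\qquad\text{for all }\Psi\text{ simultaneously.}$$

*The design depends on neither $\mathcal C$ nor $\Psi$.*

*Proof.* Part (a) is Le Cam's two-point argument. Choose $\mathcal M'$ within distance $\varepsilon$ of $\mathcal M$ whose value of $\Psi$ differs by more than $r$. The events that the estimate lies within $r/2$ of the two values are disjoint. Their probabilities under the respective systems therefore add up to at most $1+\varepsilon$.

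For (b), run Theorem 1 with accuracy $\varepsilon/2$ and select any $\tilde{\mathcal M}\in\mathcal C$ within $\varepsilon/2$ of $\hat{\mathcal M}$. On the event of success, $\mathcal M$ itself is a candidate, and every candidate is within $\varepsilon$ of $\mathcal M$. ∎

We make no computational claim about the selection from an arbitrary class $\mathcal C$.

### 3.4 Computing the design

**Proposition 5.** *On its event of success, the algorithm of Theorem 1 can be carried out with $N^{O(d)}$ arithmetic operations and singular value computations.*

*Proof.* The search for $J$ examines at most $q^d$ sets. Apart from this, only the design part needs attention.

*Reduction to planning.* We use the exchange method of [1]. Start with the probes of the free entries. If $\Delta_1,\dots,\Delta_p$ is the basis dual to the current functionals, then the coefficients of $g_f$ are the numbers $g_f(\Delta_k)$. For each $k$, maximize $|g_f(\Delta_k)|$ over $f$ within a factor of $2$. If a value of at least $2$ is found, exchange $f_k$ for that probe. If none is found, all coefficients are at most $4$.

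Each exchange at least doubles the absolute determinant. By Lemma 3, all coefficients in the initial basis are at most $8\kappa^2H$. Hadamard's inequality therefore limits the number of exchanges to $O(p\log(\kappa pH))$.

*Planning.* Fix $\Delta$, a scale $m$ and a matrix position. The corresponding entry of $L_m(\Delta)_{\bar s}$ is $yB_{\bar s}v$, where $y$ and $v$ are coordinate vectors and

$$B_s=\begin{pmatrix}S_s&0\\\Delta_s&S_s\end{pmatrix}.$$

The probe values are the numbers $y'v$ with $y'\in Y_m$, where

$$Y_0=\{0,\pm y\},\qquad Y_{n+1}=\bigcup_a\Big\{\sum_oy_oB_{a,o}:\ y_o\in Y_n\Big\}.$$

As in incremental pruning [3], we thin out these symmetric subsets of $\mathbb R^{2d}$ after each addition and after the union. To thin out a set $Y$, compute a basis of its span, contained in $Y$, in which all points have coordinates at most $2$ in modulus. This takes polynomial time [1]. Keep this basis, one point from each occupied cell of a coordinate grid of mesh $\xi/2d$, and their negatives. The resulting set $Y'$ has $(d/\xi)^{O(d)}$ points, and $\operatorname{conv}Y\subset(1+\xi)\operatorname{conv}Y'$.

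With $\xi=1/(2m(|O|+1))$, the total loss is a factor of at most $e^{1/2}<2$. Recording how each retained vector was formed gives the program as a decision diagram. ∎

## 4 Lower bounds

We use the chain rule for the Kullback–Leibler divergence, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound

$$\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(x'))\le\tfrac{16}3(x-x')^2\qquad\text{for }x'\in[\tfrac14,\tfrac34].\tag{9}$$

Suppose that two systems have $\operatorname{dist}_H>2\varepsilon$, and that a learner reaches accuracy $\varepsilon$ on each with probability $2/3$. Then the laws of its two runs are at total variation distance at least $1/3$.

For small $\varepsilon$, apply this to two coins near $1/2$ whose biases differ by a suitable constant times $\varepsilon/\sqrt H$. Their divergence is $O(\varepsilon^2/H)$ per step, so $N=\Omega(H/\varepsilon^2)$. Hence the dependence of (6) on $H$ and $\varepsilon$ is optimal when $\varepsilon\le1/\log H$, and optimal up to $\log H$ otherwise.

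### 4.1 The value of feedback

For $0\le\lambda<1/2$ and $|\theta|\le1/4$ we define an IO-OOM $\mathcal M_{\lambda,\theta}$ on $\mathbb R\times\mathbb C\times\mathbb C\cong\mathbb R^5$. Its inputs are $\mathsf{cool}$, $\mathsf{turn}$ and $\mathsf{read}$, and its outputs are $+$ and $-$. The functional $\mathbb 1$ is the first coordinate, and $w_0=(1,1,1)$. With $\zeta=ie^{i\theta}$, the operators are

$$\begin{aligned}
\tau_{\mathsf{cool},+}(x,z,y)&=\tfrac12(x,\ z,\ \lambda y),\\
\tau_{\mathsf{cool},-}(x,z,y)&=\tfrac12(x,\ z,\ z),\\
\tau_{\mathsf{turn},\pm}(x,z,y)&=\tfrac12\big(x,\ \zeta(z-y),\ \zeta(z-y)\big),\\
\tau_{\mathsf{read},\pm}(x,z,y)&=\big(\tfrac12x\pm\tfrac14\operatorname{Im}z\big)\,(1,1,1).
\end{aligned}$$

Call the number of immediately preceding symbols $(\mathsf{cool},+)$ the current *streak*. At streak $k$ the state is $(1,z,\lambda^kz)$ with $|z|\le1$, where $0^0=1$. A turn multiplies $z$ by $(1-\lambda^k)\zeta$. Thus the system is valid, and $\mathsf{read}$ is a reset. One may think of a clock that is damped at every turn, and damped less after a long streak.

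If a read follows $Z$ turns since the previous read or the start, made at streaks $k_1,\dots,k_Z$, then

$$z=R\,\zeta^Z,\qquad R=\prod_j(1-\lambda^{k_j}).$$

All outputs other than those of reads are fair coins. By (9), the laws of $N$ steps under $\theta$ and $\theta'$ satisfy, for any policy,

$$\mathrm{KL}\le\frac{(\theta-\theta')^2}{3}\,I_N,\qquad I_N=\mathbb E\sum_{\text{reads}}R^2Z^2 .\tag{10}$$

Put $\alpha=\log(1/\lambda)/\log(2/\lambda)$, and $\alpha=1$ for $\lambda=0$. This exponent takes every value in $(1/2,1]$. Constants in this subsection may depend on $\lambda$.

**Lemma 5.** *For fixed $\lambda$, the systems $\mathcal M_{\lambda,\theta}$ are $(\mathcal W,\sigma)$-conditioned with a common $\sigma>0$, where $\mathcal W$ consists of the words of length at most four.*

*Proof.* From any $w\in K$, the symbol $(\mathsf{read},+)$ has probability at least $1/4$. This symbol and at most three more reach the states

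$$(1,1,1),\quad(1,1,\lambda),\quad(1,0,0),\quad(1,z_1,z_1),\quad(1,z_1,\lambda z_1),\qquad z_1=(1-\lambda)\zeta .$$

They span $\mathbb R^5$ because $\zeta$ is not real. The rows of $\Pi$ span the functionals

$$x,\quad\operatorname{Im}z,\quad\operatorname{Im}\zeta(z-y),\quad\operatorname{Im}\zeta^2(z-y),\quad\operatorname{Im}\zeta(z-\lambda y).$$

If all of them vanish, the third and fourth give $z=y$, and then the second and fifth give $z=0$. So $\Pi$ has rank five. Compactness of the range of $\theta$ gives a common $\sigma$. ∎

**Lemma 6.** *We have $I_N\le N$ for blind policies, $I_N\le2N/\eta$ for $\eta$-exploring policies, and $I_N=O(N^{2\alpha})$ for all policies.*

*Proof.* *Blind policies.* Given the inputs, each turn has streak $0$ with probability at least $1/2$, independently of the other turns. Hence $\mathbb ER^2\le2^{-Z}$. Now use $Z^22^{-Z}\le Z$.

*Exploring policies.* The sum of the $Z^2$ is at most the number of ordered pairs of turns with no read between them. Its expectation is at most $2N\sum_{j\ge0}(1-\eta)^j$.

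*All policies.* For $\lambda=0$ the bound $N^2$ is immediate. Otherwise let $k$ be the least integer with $(2/\lambda)^k\ge N$.

Consider one read. Let $Z_j$ count its turns with streak $j$, let $U_j=Z_0+\dots+Z_j$, and let $Z_{\ge k}$ count its turns with streak at least $k$. We have $R\le\exp(-\lambda^jU_j)$, and so $R^2U_j\le\lambda^{-j}/(2e)$. Consequently

$$R^2Z^2\le4\sum_{j<k}Z_jR^2U_j+2Z_{\ge k}^2\le\sum_{j<k}\lambda^{-j}Z_j+2Z_{\ge k}^2 .$$

Let $X_j$ be the number of turns in the whole sequence with streak at least $j$. Such a turn requires $j$ preceding symbols $(\mathsf{cool},+)$, each of conditional probability at most $1/2$. For distinct turns these blocks are disjoint. Therefore

$$\mathbb EX_j\le N2^{-j},\qquad\mathbb EX_k^2\le N2^{-k}+N^24^{-k}.$$

Since $N2^{-k}\le\lambda^{-k}$ and $2\lambda<1$, we obtain

$$I_N\le N\sum_{j<k}(2\lambda)^{-j}+2\,\mathbb EX_k^2=O(\lambda^{-2k})=O(N^{2\alpha}).\qquad∎$$

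**Lemma 7.** *For all large $N$, uniformly in $\theta$ and $\theta'$,*

$$\operatorname{dist}_N(\mathcal M_{\lambda,\theta},\mathcal M_{\lambda,\theta'})=\Theta\big(\min\{1,\ N^\alpha|\theta-\theta'|\}\big).$$

*Proof.* The upper bound follows from (10), Lemma 6 and Pinsker's inequality.

For the lower bound, let $\theta\ne\theta'$ and put $n=\lfloor\min\{cN^\alpha,1/|\theta-\theta'|\}\rfloor\ge1$, where $c>0$ is a small constant. The angle $\psi=(\pi+\theta+\theta')/2$ is within $1/4$ of a right angle. So one of $Z=n$ and $Z=n+1$ satisfies $|\cos Z\psi|\ge1/2$. Let $k\ge1$ be least with $\lambda^k\le1/(2Z)$.

Use the policy that cools until the streak reaches $k$ and then turns, does this $Z$ times, and finally reads. It has $R\ge1/2$. Its duration does not depend on $\theta$ and has expectation at most $Z2^{k+1}=O(Z^{1/\alpha})$. For small $c$, it therefore finishes within $N$ steps with probability at least $1/2$. The probabilities of reading $+$ under $\theta$ and $\theta'$ differ by

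$$\frac R2\,|\cos Z\psi|\,\Big|\sin\frac{Z(\theta-\theta')}2\Big|=\Omega(Z|\theta-\theta'|).\qquad∎$$

**Theorem 3.** *For every $\alpha\in(1/2,1]$ there is a uniformly conditioned one-parameter family of five-dimensional IO-OOMs, with three inputs and two outputs, for which the following hold. Errors are worst-case over $\theta$, at confidence $2/3$.*

*(a) Every policy has estimation error $\Omega(N^{-\alpha})$ for $\theta$.*

*(b) The design of Theorem 1 achieves $O((\log N/N)^\alpha)$.*

*(c) Every blind policy has error $\Omega(N^{-1/2})$, and every $\eta$-exploring policy has error $\Omega(\sqrt{\eta/N})$.*

*(d) For $\alpha=1$, small $\varepsilon$ and large $H$, reaching $\operatorname{dist}_H\le\varepsilon$ takes $\Omega(H^2/\varepsilon^2)$ steps with blind inputs and $\Omega(\eta H^2/\varepsilon^2)$ steps with $\eta$-exploring inputs.*

*Proof.* Parts (a) and (c) follow from (10) and Lemma 6 by the two-point argument. For (b), apply Theorem 2 with $\Psi=\theta$ and a small fixed $\varepsilon$, as Lemma 5 permits. Lemma 7 gives $\omega_H=O(H^{-\alpha})$, and we can afford $H=\Theta(N/\log N)$.

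For (d), Lemma 7 provides two parameters at distance $O(\varepsilon/H)$ whose systems have $\operatorname{dist}_H>2\varepsilon$. By (10), telling them apart requires $I_N=\Omega(H^2/\varepsilon^2)$. Now apply Lemma 6. ∎

**Remark 3.** The exponent $1/2$ occurs for a coin, and Proposition 2 attains it for the operators of every conditioned system. No exponent above $1$ is possible for the operators. Indeed, for two systems that satisfy the conclusion of Lemma 2 with the same $J$, telescoping gives $\|T^n-T'^n\|\le n\kappa^2\|T-T'\|$.

For quantum channels with unrestricted trusted controls, only the exponents $1/2$ and $1$ occur [19]. Theorem 3 shows that IO-OOMs have no such dichotomy. Fractional growth rates are known in a related setting, that of marginally unstable switching systems [10].

### 4.2 The cost of planning

**Proposition 6.** *Fix $\gamma>0$. Suppose that a learner reaches $\operatorname{dist}_H\le\varepsilon$ with probability $2/3$ on all $(\mathcal W,\sigma)$-conditioned IO-OOMs with a reset. Suppose that it uses at most $C'H^{2-\gamma}$ steps, with $C'$ polynomial in $q,l,|A|,|O|,1/\sigma$ and $1/\varepsilon$, and that its running time is polynomial in these quantities and $H$. Then NP = RP.*

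*Proof.* *The system.* Take a CNF formula with $v$ variables and $c$ clauses. Let $X=\{0,\dots,v\}\times\{1,\dots,c\}\times\{0,1\}$. States have the form $(1,z)$, where $z\in\mathbb C^X$ and $\|z\|_1\le1$. We start at $z=e_{(0,1,0)}$.

The inputs $0$, $1$ and $\mathsf{turn}$ output fair coins and act linearly on $z$:

- A bit maps $e_{(n,j,b)}$ to $e_{(n+1,j,b')}$ if $n<v$, and to $0$ if $n=v$. Here $b'=1$ exactly if $b=1$ or this value of variable $n+1$ satisfies clause $j$.
- A turn maps each $e_{(v,j,1)}$ to $e^{i\theta}c^{-1}\sum_{j'}e_{(0,j',0)}$, and all other basis vectors to $0$.

For each $x\in X$ and $\zeta\in\{\pm1,\pm i\}$ there is also a read input. It outputs $\pm$ with probability $\frac12\pm\frac14\operatorname{Re}(\bar\zeta z_x)$ and then sets $z=\zeta e_x$. One of these inputs is a reset. The read symbols alone give $\sigma_d(\Phi(w))\ge\sqrt2/4$ and $\sigma_d(\Pi)\ge1/\sqrt8$. So the system is conditioned with $l=1$ and $\sigma=1/8$.

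*The reduction.* Put $Z=\lfloor(H-1)/(v+1)\rfloor$, and compare $\theta=0$ with $\theta=1/Z$. Suppose that the formula is satisfiable. Feed a satisfying assignment followed by a turn, $Z$ times over, and then read with $x=(0,1,0)$ and $\zeta=i$. This shows $\operatorname{dist}_H\ge\sin(1)/(4c)>1/(5c)$. With $\varepsilon=1/(10c)$, the two laws of the learner's run are therefore at distance at least $1/3$.

Stop the run as soon as $v$ consecutive inputs form a satisfying assignment. Until then, a read after $n\ge1$ turns since the previous read finds $\|z\|_1\le(1-1/c)^{n-1}$. Since $n(1-1/c)^{n-1}\le c$, its output probabilities under the two systems differ by at most $c/(4Z)$. By (9), the stopped runs have divergence at most $C'H^{2-\gamma}c^2/(3Z^2)$. A polynomially large $H$ makes this smaller than $1/50$, so the stopped runs are at distance at most $1/10$.

Under $\theta=0$, the run must therefore be stopped with probability at least $1/3-1/10$. That system has rational entries and can be simulated in polynomial time to any required accuracy. Watching the learner's inputs then finds a satisfying assignment with constant probability. ∎

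## 5 Conclusion

The input policy of an IO-OOM learner can be chosen almost optimally without knowing the system or the purpose of the model. The learner plans a few experiments in its current model, evaluates them with the learning equation, and solves a linear system. Repeating this reduces the training time for horizon $H$ from quadratic to nearly linear. Blind or persistently exploring inputs cannot achieve this in general.

Several questions remain open.

- We do not know whether the term $H\log H/\varepsilon$ in (6) is necessary. It comes from bounding each scale in (2) separately.
- The polynomial $C$ is large, and we have made no attempt to reduce it. A practical version would also need heuristic planning, in view of Proposition 6.
- The guarantees are not uniform as $\sigma\to0$, and they assume that the system is exactly finite-dimensional.
- The learned model may assign negative values to some words. Their total weight is $O(\varepsilon)$ at each length up to $H$ under every policy, but validity at all lengths is not guaranteed.
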